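# A Sharp Threshold for Uniform Recovery by Resampled Reshaped Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampled Reshaped Wirtinger Flow (RWF) with step size $\mu$ recovers a fixed signal $x\in\mathbb R^n$ from a random start in $O(\log n)$ iterations. We ask what it takes to recover all signals from one draw of the measurements. No method whose iterates depend continuously on the data can do this in bounded time. We prove that RWF can. For Gaussian blocks of slightly superlinear size, the time needed is $(1+o(1))K_\star$, where
$$K_\star=\frac{n\log n}{\log(1+\mu)}.$$
With $\kappa K_\star$ blocks and $\kappa>1$, the algorithm converges, with high probability, for every signal and every nonzero initial point. When the block size is much larger than $n\log n$, the probability that this property fails is $n^{-((\kappa-1)_++o(1))n}$ for every $\kappa>0$. Attracting spurious cycles account for this exponent.

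## 1. Introduction

### 1.1 Background and motivation

Real phase retrieval asks for $x\in\mathbb R^n$, up to sign, given $y_i=|\langle a_i,x\rangle|$ for $i=1,\dots,m$. RWF [2] runs gradient descent on the amplitude loss
$$f(z)=\frac1{2m}\sum_{i=1}^m\big(|a_i^\top z|-y_i\big)^2 .$$
Li, Peng, Xia and Huang [1] study a version that splits the measurements into $K$ blocks of size $b$ and visits them cyclically. For $K\asymp\log n$ and $b\gtrsim n\log n\log^3b$, they show that a random start reaches a neighborhood of $\pm x$ in $O(\log n)$ steps.

That guarantee concerns one signal, fixed in advance. It assumes $|\langle z_0,x\rangle|\ge\|x\|/(2\sqrt{n\log n})$, which no $z_0$ satisfies for all $x$. Since a measurement system is built once and used on many signals, we ask:

> How many blocks, and how many iterations, does this algorithm need to recover every signal?

One might expect that no number suffices. The data do not distinguish $x$ from $-x$, so $x\mapsto\langle z_k,x\rangle$ is odd. If this function is continuous, it vanishes somewhere on the sphere. But the RWF update contains a sign function. This discontinuity, the main technical obstacle in [1], is what makes uniform recovery possible.

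### 1.2 Our contributions

We prove three results, all of which cover the block size $b\asymp n\log n\log^3b$ of [1].

1. With $\kappa K_\star$ blocks and $\kappa>1$, the algorithm converges for all signals and all nonzero starts at once.
2. The constant is sharp. After $\kappa K_\star$ steps on fresh blocks, with $\kappa<1$, a fraction $n^{-(\kappa+o(1))n}$ of the signals is still unrecovered.
3. We determine the exponent of the failure probability when the algorithm may cycle forever. Further passes over the data do not improve it.

The threshold has a simple meaning. At each step, a fraction $1/(1+\mu)$ of the signals whose iterates sit near the saddle remain there. The algorithm resolves the sphere of signals to scale about $1/n$, which gives about $n^n$ distinct trajectories. The last one leaves when $(1+\mu)^k\approx n^n$.

### 1.3 Related work

Convergence without spectral initialization is known for Wirtinger flow [3], online SGD on the amplitude loss [4], sample-split methods [1, 5] and approximate message passing [6]. In these results the signal and the start are independent of the measurements. Waldspurger [7] treats all starts at once for complex alternating projections with $m\gtrsim n^2$, but fixes the signal and excludes starts nearly orthogonal to it. Smoothed amplitude losses have benign landscapes [8], although gradient descent on them is subject to Proposition 2.4 below. Wang, Díaz and Jiang [9] show that nonsmoothness can create spurious minima near a population saddle.

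Several ideas below are borrowed. The population map and the growth of the angle come from [1]. Lemma 3.1 is a routine uniform version of estimates like those in [2, 10], and Fact 1 uses Gaussian conditioning as in [5]. Reading an escape rate from an eigenfunction is classical [12]. Our perturbation argument resembles PAC-Bayesian margin bounds [13]. Irregular behavior of discontinuous, locally contracting maps is known in physics as stable chaos [14].

### 1.4 Notations

We write $\sigma$ for the sign function, with $\sigma(0)=0$, and $\circ$ for the entrywise product. Let $\operatorname{dist}(z,x)=\min\|z\pm x\|$, let $P_E$ be the projection onto a subspace $E$, and let $\nu$ be the uniform probability measure on the unit sphere. Throughout, $\mu\in(0,1/2]$ is fixed and
$$\lambda=1+\mu,\qquad \vartheta=1-\mu/2,\qquad \delta=b/n.$$
Our standing assumption is
$$n\to\infty,\qquad \delta\to\infty,\qquad \delta=n^{o(1)}.$$
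Constants $c,C>0$ may depend on fixed parameters but not on $n$. All estimates are for large $n$.

### 1.5 Organization

Section 2 states the results, and Section 3 derives them from four lemmas. Section 4 discusses what remains open. Section 5 collects preliminaries, and Sections 6–8 prove the lemmas.

## 2. Algorithm and main results

Let $A_0,\dots,A_{K-1}\in\mathbb R^{b\times n}$ have independent $\mathcal N(0,1)$ entries.

**Algorithm 1 (resampled RWF [1]).** Given $z_0\ne0$, iterate
$$z_{k+1}=z_k-\frac\mu bA^\top\big(Az_k-|Ax|\circ\sigma(Az_k)\big),\qquad A=A_{k\bmod K}.$$

Let $\gamma\in(0,1/10)$ be the absolute constant of Lemma 3.1, and set
$$T_\gamma(x,z_0)=\min\{k:\operatorname{dist}(z_k,x)\le\gamma\|x\|\}.$$

**Theorem 2.1.** Let $\kappa>1$, $\epsilon>0$ and $K=\lfloor\kappa K_\star\rfloor$. With probability at least $1-n^{-(\kappa-1-\epsilon)n}-e^{-cb}$, all nonzero $x$ and $z_0$ satisfy
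$$T_\gamma\le K+\Big\lceil C\log_+\frac{\|z_0\|}{3\|x\|}\Big\rceil,\qquad \operatorname{dist}(z_k,x)\le\gamma\vartheta^{k-T_\gamma}\|x\|\quad(k\ge T_\gamma).$$

**Theorem 2.2.** Let $z_0$ be independent of the blocks, with $1/2\le\|z_0\|\le2$.

(a) If $0<\kappa<1$ and $t=\lfloor\kappa K_\star\rfloor\le K$, then with probability tending to one,
$$\nu\{x:T_\gamma(x,z_0)>t\}=n^{-(\kappa+o(1))n}.$$

(b) If $\liminf K/K_\star>1$, then $\sup_{\|x\|=1}T_\gamma(x,z_0)/K_\star\to1$ in probability.

The random start $z_0\sim\mathcal N(0,I_n/n)$ of [1] meets the norm condition with high probability.

Call the blocks *universal* if $\operatorname{dist}(z_k,x)\to0$ for all nonzero $x$ and $z_0$. A *trap* for $x$ is a $K$-periodic orbit that keeps $\operatorname{dist}(z_k,x)\ge\|x\|/2$ and attracts all nearby initial points.

**Theorem 2.3.** Suppose also that $b/(n\log n)\to\infty$. Let $\kappa>0$ and $K=\lfloor\kappa K_\star\rfloor$. Then
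$$\mathbb P(\text{the blocks are not universal})=n^{-((\kappa-1)_++o(1))n}.$$
The same formula holds for the probability that some unit signal has a trap.

For contrast, we record a folklore obstruction. It applies, for instance, to Wirtinger flow from a fixed start with any number of measurements.

**Proposition 2.4.** Let $n\ge2$, and suppose that each iterate of a method is a continuous function of $y$. Then for every $k$ some unit signal has $\operatorname{dist}(z_k,x)\ge1$. If the inequality $\operatorname{dist}(z_k,x)<\gamma$ persists once it holds, then some unit signal is never recovered.

*Proof.* The odd continuous function $\langle z_k(x),x\rangle$ has a zero on the sphere. For the second claim, the sets $\{x:\operatorname{dist}(z_k,x)\ge\gamma\}$ are nonempty, compact and nested. ∎

## 3. Proof of main results

By homogeneity we take $\|x\|=1$. For a *state* $(x,z)$ put
$$\alpha=\langle z,x\rangle,\quad \beta=\|z\|,\quad u=z/\beta,\quad X=\sqrt b\,\alpha/s,\quad s^2=\mu^2(3-12/\pi^2).$$
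A superscript $+$ denotes the value after one step. The saddle region is
$$\mathcal S(\varepsilon_1)=\{(x,z):|\alpha|\le\varepsilon_1,\ |\beta-2/\pi|\le\varepsilon_1\}.$$
The first lemma says that only this region can delay convergence.

**Lemma 3.1.** There is an absolute $\gamma\in(0,1/10)$ with the following property. For each $\varepsilon_1>0$ there is a constant $t_1$ such that, with probability $1-Ke^{-cb}$, every block satisfies $\|A^\top A/b-I\|\le1/100$, and for all unit $x$ and $z_0\ne0$:

(a) $0<\beta_{k+1}\le\max\{3,\vartheta\beta_k\}$;

(b) $\operatorname{dist}(z_k,x)\le\gamma$ implies $\operatorname{dist}(z_{k+1},x)\le\vartheta\operatorname{dist}(z_k,x)$;

(c) if $\beta_j\le3$ and $T_\gamma>j+t$, then $(x,z_k)\in\mathcal S(\varepsilon_1)$ for $j+t_1\le k\le j+t-t_1$.

To handle the discontinuity, we let uncertain signs be arbitrary. Put
$$\eta_k=\frac1{b\log n}+\frac{\vartheta^k}{\delta}.$$
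A row $a$ of $A_k$ is *ambiguous* if $\min\{|a^\top z_k|,|a^\top x|\}\le\eta_k\|x\|$. A *relaxed orbit* is a sequence
$$z_{k+1}=z_k-\frac\mu bA_k^\top(A_kz_k-D_kA_kx),\tag{3.1}$$
where $D_k$ is diagonal with entries in $\{0,\pm1\}$, equal to $\sigma(a^\top z_k)\sigma(a^\top x)$ at each unambiguous row. True orbits are relaxed orbits, and the definition is invariant under rescaling $(x,z_0)$.

**Lemma 3.2.** For each $\epsilon\in(0,1/4)$ there is $\varepsilon_1>0$ such that the following holds for any fixed state and any $t\le K$. The probability that some relaxed orbit from this state lies in $\mathcal S(2\varepsilon_1)$ at times $0,\dots,t$ is at most $e^{Cn}\lambda^{-(1-2\epsilon)t}$.

For the lower bounds, fix large constants $R$ and $C_1$. A state is *slow* if $|X|\le R$ and $1/4\le\beta\le3$. Write $\bar\beta=(1-\mu)\beta+2\mu/\pi$. A step is *tame* if
$$\|A^\top A/b-I\|\le\tfrac1{100},\qquad|\beta^+-\bar\beta|\le C_1/\delta,\qquad\sum_{i=1}^b|a_i^\top z|^{-1/50}\le C_1b.\tag{3.2}$$
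Given $z_0$, let $\mathcal A_k$ be the set of unit signals whose states at times $0,\dots,k$ are slow and whose first $k$ steps are tame. We call these signals *alive*. They satisfy $T_\gamma>k$ and
$$|\beta_k-2/\pi|\le3(1-\mu)^k+C/\delta.\tag{3.3}$$

**Lemma 3.3.** Fix $z_0$ with $1/2\le\|z_0\|\le2$. Let $0<\kappa'<1$ and $0<\epsilon<1/4$ satisfy $\kappa'(1+3\epsilon)<1-\epsilon$. For large enough $R$ and $C_1$:

(a) if $t\le\min\{K,\kappa'K_\star\}$, then $\nu(\mathcal A_t)\ge c\delta^{-1/2}\lambda^{-(1+3\epsilon)t}$ with probability $1-O(n^{-7})$;

(b) given the first $k$ blocks, any $x\in\mathcal A_k$ is still alive at time $k'\in[k,K]$ with probability at least $c\lambda^{-(1+3\epsilon)(k'-k)}$.

Set $L=\lceil\delta\log^2n\rceil=n^{o(1)}$.

**Lemma 3.4.** Let $\kappa>0$, $K=\lfloor\kappa K_\star\rfloor$, $K'=K-2L-1$ and $\|z_0\|=2/\pi$. Given the first $K'$ blocks, any $x\in\mathcal A_{K'}$ has a trap with probability at least $\delta^{-Cn}$.

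*Proof of Theorem 2.1.* Take $\varepsilon_1$ from Lemma 3.2 and work on the event of Lemma 3.1. It suffices to exclude true orbits that stay in $\mathcal S(\varepsilon_1)$ for $t=K-2t_1$ consecutive steps. At the cost of a factor $K$ in probability, we may assume these steps begin with $A_0$.

Suppose $(x,z_0)$ starts such an orbit, with sign matrices $D_k$. Hold the blocks fixed. For independent $\zeta,\zeta'\sim\mathcal N(0,I_n)$, put
$$x'=x+\frac{\zeta}{b^{3/2}\log^2n},\qquad z_0'=z_0+\frac{\zeta'}{\delta\sqrt b\log n}.$$
Run (3.1) from $(x',z_0')$ with the same $D_k$. By linearity,
$$z_k'-z_k=J_k(z_0'-z_0)+Q_k(x'-x),\qquad\|J_k\|\le\vartheta^k,\quad\|Q_k\|\le2,$$
where $J_k$ is the product of the matrices $I-\mu A_j^\top A_j/b$ for $j<k$.

Each row $a$ of $A_k$ has norm at most $2\sqrt b$. Hence $a^\top(z_k'-z_k)$ and $a^\top(x'-x)$ are centered Gaussians with standard deviation at most $4\eta_k/\log n$. With probability at least $1/2$, all of them are at most $\eta_k/2$ in absolute value and both perturbations have norm $o(1)$. In that case the signs at unambiguous rows are unchanged. So $(z_k')$ is a relaxed orbit, and after division by $\|x'\|$ it stays in $\mathcal S(2\varepsilon_1)$.

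Let $\mathcal B$ be the set of all pairs $(x',z_0')$, each of norm at most 2, that start a relaxed orbit with this property. Bounding the Gaussian density by its maximum, we find that one slow-escaping true orbit forces
$$\operatorname{vol}\mathcal B\ge\tfrac12(b^2\delta\log^3n)^{-n}=n^{-2n-o(n)}.$$
A ball of radius 2 has volume $n^{-n/2+o(n)}$. So Lemma 3.2 gives
$$\mathbb E\operatorname{vol}\mathcal B\le n^{-n+o(n)}\lambda^{-(1-2\epsilon)t}.$$
By Markov's inequality, the probability to be bounded is at most $n^{-((1-2\epsilon)\kappa-1-o(1))n}$. Renaming $\epsilon$ finishes the proof. ∎

*Proof of Theorem 2.2.* Condition on $z_0$. The lower bound in (a) is Lemma 3.3(a). For the upper bound, apply Lemma 3.1 to the first $t$ blocks. On that event, every unrecovered signal stays in $\mathcal S(\varepsilon_1)$ from time $t_1$ to $t-t_1$. By Lemma 3.2, the expected measure of such signals is at most $e^{Cn}\lambda^{-(1-2\epsilon)(t-2t_1)}$. Apply Markov's inequality and let $\epsilon\downarrow0$.

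For (b), use (a) with $\kappa\uparrow1$, and apply Theorem 2.1 to the first $\lfloor\kappa K_\star\rfloor$ blocks with $\kappa\downarrow1$. ∎

*Proof of Theorem 2.3.* A trap rules out universality. The upper bound is trivial for $\kappa\le1$. For $\kappa>1$ it follows from Theorem 2.1, since $e^{-cb}$ is now negligible.

For the lower bound, fix $\|z_0\|=2/\pi$ and let $t=\min\{K',\lfloor\kappa'K_\star\rfloor\}$. With probability $1-o(1)$ we have $\nu(\mathcal A_t)>0$, and we draw $x$ from $\nu$ conditioned on $\mathcal A_t$. By Lemmas 3.3(b) and 3.4, this signal has a trap with probability at least $c\lambda^{-(1+3\epsilon)(K'-t)}\delta^{-Cn}$. Since $\delta^{-Cn}=n^{-o(n)}$, it remains to let $\epsilon\downarrow0$ and $\kappa'\uparrow1$. ∎

## 4. Conclusion and discussion

Resampled RWF needs $O(\log n)$ steps for a typical signal and $(1+o(1))K_\star$ steps for the worst one. Beyond $K_\star$ blocks, it has no exceptional signals and no exceptional nonzero starts. The total sample size there is $n^{2+o(1)}$, whereas PhaseLift recovers all signals from $O(n)$ measurements [11]. Our results describe this particular algorithm and do not recommend it for uniform recovery.

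Two questions remain. First, for $\kappa<1$ we prove that one pass fails with high probability, and that a trap exists with probability $n^{-o(n)}$. We expect the latter probability to tend to one, but have not proved it. Second, our proofs cover only real, noiseless measurements with $b=n^{1+o(1)}$.

## 5. Preliminaries

We use the standard Bernstein, Hoeffding, Rosenthal and Berry–Esseen inequalities. We also use the following results.

- The singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt d+t$ of $\sqrt N$ with probability $1-2e^{-t^2/2}$ [16].
- For $b$ samples and a class of VC dimension $d$, all empirical frequencies are within $C\sqrt{d/b}+t$ of their means with probability $1-e^{-2bt^2}$ [16].
- Centered jointly Gaussian variables satisfy $\mathbb P(|Z_j|\le t_j\ \forall j)\ge\prod_j\mathbb P(|Z_j|\le t_j)$ (Šidák [15]).

For a fixed state and a fresh block $A$, put
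$$h=Ax,\qquad r=Az-|h|\circ\sigma(Az),\qquad\omega=\arcsin(\alpha/\beta).$$
By [1, Lemma 6.1] and symmetry,
$$\mathbb E\,|a^\top x|\sigma(a^\top z)a=\Gamma:=\tfrac2\pi(\omega x+\cos\omega\,u),\qquad\mathbb Ez^+=(1-\mu)z+\mu\Gamma.\tag{5.1}$$
Hence, for $\beta\in[1/4,3]$ and small $|\alpha|$,
$$X^+=\Lambda X+\xi,\quad\Lambda=1-\mu+\frac{4\mu}{\pi\beta}+O(\alpha^2),\quad\xi=-\frac{\mu}{s\sqrt b}\sum_i(h_ir_i-\mathbb Eh_ir_i).\tag{5.2}$$
The summands have bounded moments of every order. The variance of $\xi$ is a continuous function of $(\alpha,\beta)$, equal to $\mu^2(\beta^2-8\beta/\pi+3)/s^2>0$ when $\alpha=0$. At $(0,2/\pi)$ we have $\Lambda=\lambda$ and $\operatorname{Var}\xi=1$.

Let $\phi(X)=e^{-(\lambda^2-1)X^2/2}$ and $Z\sim\mathcal N(0,1)$. Completing the square gives, for bounded $\psi$,
$$\mathbb E(\phi\psi)(\lambda X+Z)=\lambda^{-1}\phi(X)\,\mathbb E\psi\big((X+Z)/\lambda\big).\tag{5.3}$$

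## 6. Proofs of Lemmas 3.1 and 3.2

### 6.1 Proof of Lemma 3.1

Fix a small $\rho>0$. With probability $1-e^{-cb}$, a block has two properties.

- If $\angle(z,z')\le\pi\rho/2$, then $\sigma(Az)$ and $\sigma(Az')$ differ in at most $\rho b$ entries. This is the VC bound with $d=O(n)$.
- Every submatrix $A_S$ with at most $\rho b$ rows satisfies $\|A_S\|^2\le C\rho\log(e/\rho)b$, with $C$ absolute. This is a union bound over $S$.

For any fixed $\varepsilon_0\le1/100$, it follows that with probability $1-e^{-cb}$,
$$\|A^\top A/b-I\|\le\varepsilon_0,\qquad\sup_{\|x\|=1,\,z\neq0}\big\|b^{-1}A^\top(|Ax|\circ\sigma(Az))-\Gamma\big\|\le\varepsilon_0.\tag{6.1}$$
Indeed, Bernstein's inequality handles a $\rho$-net of pairs $(x,u)$. Moving $x$ to the net changes the empirical term by at most $2\rho$, and moving $u$ changes it by at most $2\max_S\|A_S\|^2/b$.

**Part (a).** By (6.1), $\beta^+\le(1-0.99\mu)\beta+1.01\mu$. Also $\langle z^+,u\rangle\ge\mu/2$, because $\omega\sin\omega+\cos\omega\ge1$.

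**Part (b).** Suppose $\|z-x\|\le\gamma$. Then
$$z^+-x=(I-\mu A^\top A/b)(z-x)+\tfrac\mu bA^\top w,\qquad w=|Ax|\circ\sigma(Az)-Ax.$$
The vector $w$ is supported on the set $S$ of sign disagreements, and $|w_i|\le2|a_i^\top(z-x)|$. Use the two properties with $\rho=\gamma$, where $\gamma$ is so small that $2\|A_S\|^2/b\le1/4$. The contraction factor is at most $1-0.99\mu+\mu/4\le\vartheta$.

**Part (c).** After time $j$, the iterates satisfy $\mu/2\le\beta\le3$, and each step is within $2\varepsilon_0$ of the population map (5.1). That map acts continuously on the corresponding compact set of pairs $(\alpha,\beta)$, independently of $n$. For $0<\omega<\pi/2$ it satisfies
$$\frac{\tan\omega^+}{\tan\omega}=1+\frac{2\mu\omega/\pi}{((1-\mu)\beta+\frac{2\mu}\pi\cos\omega)\sin\omega}\ge1+\frac\mu5.$$
So for any $\varepsilon_2>0$, population orbits with $|\alpha|\ge\varepsilon_2$ converge to $\pm x$ uniformly. For small $\varepsilon_0$, there is therefore a constant $t_2$ such that $k>j$ and $|\alpha_k|\ge\varepsilon_2$ imply $T_\gamma\le k+t_2$.

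Thus $|\alpha_k|<\varepsilon_2$ for $j<k\le j+t-t_2$. At these times $\beta_{k+1}=\bar\beta_k+O(\varepsilon_0+\varepsilon_2)$, and this recursion contracts toward $2/\pi$. Take $\varepsilon_2$, and then $\varepsilon_0$, small. ∎

### 6.2 Proof of Lemma 3.2

**A Lyapunov function.** Let $V_0(X)=(1+X^2)^{-1}$. We construct $V=\phi+\rho V_0$ such that, on $\mathcal S(2\varepsilon_1)$,
$$\mathbb EV(X^+)\le\lambda^{-1+\epsilon}V(X),\qquad\mathbb EV(X^+)^2\le CV(X)^2.\tag{6.2}$$
For small $\varepsilon_1$ we have $\Lambda\ge\lambda^{3/4}$, so $\mathbb P(|X^+|\le\lambda^{2/3}|X|)\le CX^{-4}$. This gives the second inequality for any fixed $\rho>0$. It also gives $\mathbb E\phi(X^+)\le CX^{-4}$, and $\mathbb EV_0(X^+)\le\lambda^{-1}V_0(X)$ for $|X|\ge R_0$, where $R_0$ is a constant.

Let $2\epsilon'=\lambda^{-1+\epsilon}-\lambda^{-1}$ and $\rho=\epsilon'\phi(R_0)$. Then for all $X$,
$$\rho\,\mathbb EV_0(X^+)\le\lambda^{-1}\rho V_0(X)+\epsilon'\phi(X).$$
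Choose $R_1$ so that $\mathbb E\phi(X^+)\le\epsilon'\rho V_0(X)$ for $|X|\ge R_1$. For $|X|\le R_1$, Berry–Esseen and (5.3) give $\mathbb E\phi(X^+)\le(\lambda^{-1}+\epsilon')\phi(X)$, after we decrease $\varepsilon_1$. Adding the bounds proves (6.2).

**Counting branches.** Consider a relaxed orbit in $\mathcal S(2\varepsilon_1)$ at time $k$, and let $S$ be the set of ambiguous rows of the fresh block. The orbit has at most $3^{|S|}$ continuations, and $\mathbb E3^{|S|}\le e^{Cb\eta_k}$.

Choose $k_0=O(\log n)$ so that $b\eta_k\le2/\log n$ for $k\ge k_0$. Since $\sum_{k<k_0}b\eta_k\le Cn$, the expected number of relaxed orbits that stay in the region until $k_0$ is at most $e^{Cn}$.

Now let $k\ge k_0$. In each continuation, the new value of $X$ differs from $X^+$ by at most $\Delta=Cb^{-1/2}\sum_{i\in S}h_i^2$. Since $V\asymp V_0$, the sum of $V$ over the continuations is at most
$$V(X^+)\big(1+C\,\mathbf 1_{S\ne\emptyset}\,3^{|S|}e^\Delta\big).$$
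Given $h_i$, the variable $a_i^\top z$ has bounded density. Hence $\mathbb E[\mathbf 1_{i\in S}e^{Ch_i^2/\sqrt b}]\le C\eta_k$, and independence of the rows gives
$$\mathbb E\big[\mathbf 1_{S\ne\emptyset}9^{|S|}e^{2\Delta}\big]\le(1+C\eta_k)^b-1=o(1).$$
By Cauchy–Schwarz and (6.2), the expected sum is at most $\lambda^{-1+2\epsilon}V(X)$. Iterate this bound, and use $c/b\le V\le C$ on $\mathcal S(2\varepsilon_1)$. ∎

## 7. Proof of Lemma 3.3

All signals share the same blocks, so they could conceivably all leave the saddle together. We rule this out by showing that signals at distance $n^{-1+\epsilon}$ quickly acquire nearly orthogonal iterates. Put $\tau=n^{-1/25}$.

In the four facts below, the states are fixed and slow, and they are updated with common fresh blocks. Primes refer to a second state $(x',z')$.

**Fact 1.** Let $F$ be a fixed subspace of dimension at most 2, and let $v=\beta^2-4\beta/\pi+1$. With probability $1-e^{-c\sqrt n}$,
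$$(\beta^+)^2=\bar\beta^2+\mu^2v/\delta+O(n^{-1/4}),\qquad\|P_Fu^+\|\le(1-c/\delta)\|P_Fu\|+Cn^{-1/4}.$$
If $F=\operatorname{span}(x,x')$ and $\|P_Fu\|,\|P_Fu'\|\le n^{-1/5}$, then on the same event $q=\langle u,u'\rangle$ satisfies
$$|q^+|\le|q|\big(1-c(1-q^2)/\delta\big)+Cn^{-1/20}.$$

**Fact 2.** Suppose the angle $\theta$ between the lines $\mathbb Rz$ and $\mathbb Rz'$ is at most $10^{-3}$. Then $\theta^+\ge c\operatorname{dist}(x,x')/\sqrt\delta$ with probability $1-e^{-cn}$. Also $\theta^+\ge c\sqrt{\theta/\delta}$ with probability $1-e^{-cn}-2e^{-cb\theta}$.

**Fact 3.** Suppose $\operatorname{dist}(x,x')\ge n^{-1+\epsilon}$. The probability that both states stay slow for $L$ steps and end with
$$\max\{|\langle u,u'\rangle|,|\langle u,x'\rangle|,|\langle u',x\rangle|\}>\tau$$
is at most $e^{-cn^\epsilon}$.

**Fact 4.** Take $p=\lceil\log^2n\rceil$ states satisfying one of these conditions:

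- (I) $|\langle u_i,u_j\rangle|,|\langle u_i,x_j\rangle|\le\tau$ for all $i\ne j$;
- (II) $|\langle x_i,x_j\rangle|,|\langle x_i,u_j\rangle|\le\tau$ for all $i\ne j$.

Let $\xi_j$ be their noise variables in (5.2), and let $\psi_j$ be uniformly bounded, uniformly Lipschitz functions. For each fixed $\epsilon'>0$,
$$\mathbb P\Big(\Big|\frac1p\sum_j\big(\psi_j(\xi_j)-\mathbb E\psi_j(\xi_j)\big)\Big|>\epsilon'\Big)\le n^{-9}.$$

We first deduce the lemma from these facts.

**One step.** For large $C_1$, a step from a slow state is tame with probability $1-n^{-10}$. This follows from the singular value bound, Fact 1, and Rosenthal's inequality of order 40.

Choose a Lipschitz function $\chi$ with $\phi\mathbf 1_{[1-R,R-1]}\le\chi\le\phi\mathbf 1_{[-R,R]}$. For $|X|\le R$ and large $R$, (5.3) gives
$$\mathbb E\chi(\lambda X+Z)\ge\lambda^{-1}\phi(X)\,\mathbb P(|Z|\le\mu R-\lambda)\ge\lambda^{-1-\epsilon}\phi(X).$$
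By Berry–Esseen and (3.3), there are positive constants $k_1,c_0,\epsilon'$ such that every state alive at time $k$ satisfies
$$\mathbb E\chi(X^+)\ge(w_k+2\epsilon')\phi(X),\qquad w_k=\begin{cases}c_0,&k<k_1,\\ \lambda^{-1-3\epsilon},&k\ge k_1.\end{cases}\tag{7.1}$$
A tame step with $|X^+|\le R$ keeps the signal alive. So $\phi(X_k)\mathbf 1_{x\in\mathcal A_k}/\prod_{j<k}w_j$ is a submartingale, which proves (b).

**The surviving mass.** Let
$$W_k=\int_{\mathcal A_k}\phi(X_k)\,d\nu.$$
Then $W_k\asymp\nu(\mathcal A_k)$ and $W_0\ge c\delta^{-1/2}$. Let $\pi_k$ have density $\phi(X_k)\mathbf 1_{\mathcal A_k}/W_k$ with respect to $\nu$. Let $\mathcal G_k$ be the event that $W_{j+1}\ge w_jW_j$ for all $j<k$. It suffices to show that $\mathbb P(\mathcal G_k\setminus\mathcal G_{k+1})=O(n^{-9})$ for $k<t$.

Call a pair of signals *bad* at time $k$ if their states violate (II) when $k<L$, or violate (I) when $k\ge L$. We claim that on $\mathcal G_k$, outside an event of probability $e^{-cn^\epsilon}$,
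$$\pi_k^{\otimes2}(\text{bad pairs})\le1/n.\tag{7.2}$$

For $k<L$, spherical concentration and Fubini's theorem bound the $\nu^{\otimes2}$-measure of bad pairs by $Ce^{-cn\tau^2}$. Since $W_k\ge e^{-CL}$, the claim follows.

For $k\ge L$, the pairs with $\operatorname{dist}(x,x')<n^{-1+\epsilon}$ have $\pi_k^{\otimes2}$-measure at most
$$(Cn^{-1+\epsilon})^{n-1}/W_k\le n^{-(1-\epsilon-\kappa'(1+3\epsilon)-o(1))n}.$$
This is where the threshold enters. For the other pairs, condition on the first $k-L$ blocks, and apply Fact 3 and Markov's inequality. Except with probability $e^{-cn^\epsilon}$, those that are alive and bad at time $k$ have $\nu^{\otimes2}$-measure at most $e^{-cn^\epsilon}\nu(\mathcal A_{k-L})^2$. On $\mathcal G_k$ this is at most $e^{-cn^\epsilon+CL}W_k^2$, which proves (7.2).

Now fix a history satisfying $\mathcal G_k$ and (7.2). We have
$$W_{k+1}/W_k\ge\int\mathbf 1_{\rm tame}\,\frac{\chi(X^+)}{\phi(X)}\,d\pi_k.$$
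Sample $p$ signals independently from $\pi_k$, independently of $A_k$. Let $\mathcal E$ be the event that the sample has no bad pair and that the sample mean of the integrand is below $w_k+\epsilon'$.

Conditioning on the sample, Fact 4 and (7.1) give $\mathbb P(\mathcal E)\le n^{-9}+pn^{-10}$. On the other hand, for any $A_k$ with $W_{k+1}<w_kW_k$, Hoeffding's inequality and (7.2) give $\mathbb P(\mathcal E\mid A_k)\ge1/2$. Hence $\mathbb P(W_{k+1}<w_kW_k)\le4n^{-9}$, which proves (a). ∎

### 7.1 Proof of Fact 1

Let $E=\operatorname{span}(x,x',z,z')+F$. Bernstein's inequality and (5.1) give
$$P_Ez^+=\bar\beta u+O(n^{-1/4}),\qquad\langle r,r'\rangle/b=\mathbb Er_1r_1'+O(n^{-1/4}).$$
The residuals depend only on $AP_E$. Moreover $P_{E^\perp}z^+=-\frac\mu bB^\top r$, where $B=AP_{E^\perp}$ is independent of $AP_E$. Applying Bernstein's inequality to $B$ gives
$$\langle z^+,z'^+\rangle=\bar\beta\bar\beta'q+\frac{\mu^2}\delta\mathbb Er_1r_1'+O(n^{-1/4}).\tag{7.3}$$
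These estimates fail with probability at most $e^{-c\sqrt n}$. They also apply to two equal states, for which $\mathbb Er_1^2=v+O(|\alpha|)$ and $v\ge1-4/\pi^2$. The first two claims follow.

For the third, replace $u,u'$ by their normalized projections onto $F^\perp$. A sign changes with probability $O(n^{-1/5})$, so $r_1$ and $r_1'$ change by $O(n^{-1/20})$ in $L^2$. After the replacement, $(g,g')=(a_1^\top u,a_1^\top u')$ is independent of $(h_1,h_1')$.

Write $\sigma(g)=\sqrt{2/\pi}\,g+\sigma_3(g)$. The function $\sigma_3$ has only Hermite components of degree at least 3, and its variance is $v_3=1-2/\pi$. Then
$$r_1=(\beta-\sqrt{2/\pi}\,|h_1|)g-|h_1|\sigma_3(g),$$
and two applications of Cauchy–Schwarz give
$$|\mathbb Er_1r_1'|\le\sqrt{(v-v_3)(v'-v_3)}\,|q|+v_3|q|^3\le|q|\big(\sqrt{vv'}-v_3(1-q^2)\big).$$
Insert this in (7.3), and use $\bar\beta\bar\beta'+\mu^2\sqrt{vv'}/\delta\le\beta^+\beta'^++O(n^{-1/4})$. ∎

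### 7.2 Proof of Fact 2

By changing signs, assume $\langle x,x'\rangle\ge0$ and $\langle z,z'\rangle\ge0$. Let $E=\operatorname{span}(x,x',z,z')$ and $B=AP_{E^\perp}$. With probability $1-e^{-cn}$, the least singular value of $B^\top$ on $\operatorname{span}(r,r')$ is at least $\sqrt n/2$, and $\beta'^+\le C$. Therefore
$$\theta^+\ge\frac{c\sqrt n}b\min_{t\in\mathbb R}\|r'-tr\|.$$
We bound this minimum in two ways.

**Different signals.** Consider the two events
$$\sigma(a^\top z)=\sigma(a^\top z')=\pm\sigma(a^\top x)=\pm\sigma(a^\top x').$$
Three Gaussian linear forms share a sign with probability $1-\Theta/(2\pi)$, where $\Theta$ is the sum of their pairwise angles. So each event has probability at least $1/5$. With probability $1-e^{-cb}$, each holds for at least $b/6$ rows. On those rows,
$$r_i'-tr_i=a_i^\top\big((z'-tz)\mp(x'-tx)\big).$$
For one choice of sign, the vector in parentheses has norm at least $\|x'-tx\|\ge\operatorname{dist}(x,x')/2$. By the VC bound, simultaneously for all $w\in E$, at most $b/12$ rows have $|a_i^\top w|<\|w\|/100$. Hence the minimum is at least $c\sqrt b\operatorname{dist}(x,x')$.

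**Different iterates.** Write $u'=\cos\theta\,u+\sin\theta\,w$ with $w$ a unit vector orthogonal to $u$, and write $a=gu+a_\perp$. With probability at least $1/2$,
$$|a_\perp^\top x|,\ |a_\perp^\top x'|,\ |a_\perp^\top w|\ge\tfrac1{10},\qquad|a_\perp^\top w|\le10.$$
If also $|g|\le\theta/20$, then $|a^\top z|,|a^\top z'|\le31\theta$. Both residuals then have absolute value at least $1/20$, with signs $-\sigma(g)$ and $-\sigma(a_\perp^\top w)$.

Thus rows with $|r_i'|\ge1/20$ and $r_ir_i'>0$ occur with probability at least $c\theta$, and so do such rows with $r_ir_i'<0$. With probability $1-2e^{-cb\theta}$ there are at least $cb\theta$ of each kind. For every $t$, the rows of one kind satisfy $|r_i'-tr_i|\ge1/20$. So the minimum is at least $c\sqrt{b\theta}$. ∎

### 7.3 Proof of Fact 3

Apply Facts 1 and 2 step by step while both states are slow, with $F=\operatorname{span}(x,x')$. There are three stages.

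1. After $O(\delta\log n)$ steps, $\|P_Fu\|$ and $\|P_Fu'\|$ are at most $n^{-1/5}$, and they remain so.
2. If $\theta\le\delta^{-2}$ at that time, one step gives $b\theta\ge n^\epsilon$. Each further step at least doubles $\theta$ until it exceeds $\delta^{-2}$. This takes $O(\log n)$ steps.
3. Now $1-|q|\ge c\delta^{-4}$. By Fact 1, $1-|q|$ grows by a factor $1+c/\delta$ per step until $|q|\le1/2$. From then on, $|q^+|\le(1-c/\delta)|q|+Cn^{-1/20}$. After $O(\delta\log n)$ steps, $|q|\le\tau$, and it remains so.

The three stages take fewer than $L$ steps. Their total failure probability is at most $CLe^{-cn^\epsilon}$. ∎

### 7.4 Proof of Fact 4

Assume (I). Let $F$ be spanned by the left singular vectors of $[x_1,\dots,x_p]$ with singular value at least $\sqrt\tau$. Then $\|P_{F^\perp}x_j\|\le\sqrt\tau$ and $\|P_Fu_j\|\le\sqrt{p\tau}$. The Gram matrix of the vectors $P_{F^\perp}u_j$ is within $2p^2\tau$ of the identity. So, moving each vector by at most $\tau^{1/3}$, we obtain unit vectors $\tilde x_j\in F$ and orthonormal vectors $\tilde u_j\in F^\perp$.

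Let $\tilde\xi_j$ be the noise variable of $(\tilde x_j,\beta_j\tilde u_j)$. Corresponding summands in (5.2) differ by $O(\tau^{1/12})$ in $L^2$. Rosenthal's inequality gives
$$\mathbb E|\xi_j-\tilde\xi_j|^l\le C_l(\tau^{l/12}+b^{1-l/2})$$
for each fixed $l\ge2$. Hence $\max_j|\xi_j-\tilde\xi_j|=o(1)$ with probability $1-n^{-10}$.

Condition on $AP_F$. The $\tilde\xi_j$ are then independent. Each is a normalized sum of independent terms $h(\beta g-|h|\sigma(g))$, which are centered because they are odd in $g$. By Rosenthal's inequality, except with probability $n^{-10}$, the conditional variances are within $o(1)$ of the unconditional ones and the averaged conditional third moments are bounded. Berry–Esseen then gives
$$\mathbb E[\psi_j(\tilde\xi_j)\mid AP_F]=\mathbb E\psi_j(\xi_j)+o(1).$$
Hoeffding's inequality bounds the remaining deviation probability by $2e^{-cp}$.

Under (II), exchange the roles of $x_j$ and $u_j$, and use that the summands are also odd in $h$. ∎

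## 8. Proof of Lemma 3.4

**Step 1: return near $z_0$.** Run $L$ steps from time $K'$, ending at $z'$. By Lemma 3.3(b) and Fact 1 with $F=\mathbb Rz_0$, with probability at least $e^{-CL}$ the signal stays alive and $|\langle z',z_0\rangle|\le\tau$. Run $L$ more steps. In the same way, with probability at least $e^{-CL}$ it stays alive and $|\langle z_{K-1},z'\rangle|\le\tau$.

The second event is invariant when its $L$ blocks are multiplied on the right by an orthogonal map fixing $E=\operatorname{span}(x,z')$ pointwise. Given this event, the direction of $P_{E^\perp}z_{K-1}$ is therefore uniform. Both $z_{K-1}$ and $z_0$ have projection $O(\tau)$ onto $E$, and their norms differ by $O(1/\delta)$ by (3.3). So, with total probability at least $e^{-CL}(c/\delta)^n$,
$$x\in\mathcal A_{K-1},\qquad\|z_{K-1}-z_0\|\le C/\delta.$$
Fix such a history.

**Step 2: a large target.** Let $\mathcal D$ be the set of $\Delta$ with $\|\Delta\|\le1/\delta$ such that
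$$|a^\top J_k\Delta|\le\tfrac12|a^\top z_k|\quad\text{for all rows $a$ of $A_k$ and all }k\le K-2.$$
Take $\Delta\sim\mathcal N(0,\delta^{-100}b^{-1}I_n)$. Then $a^\top J_k\Delta$ has standard deviation at most $2\vartheta^k\delta^{-50}$. For all $t>0$ we have $-\log\mathbb P(|Z|\le t)\le Ct^{-1/50}$. By Šidák's inequality and (3.2), all the displayed constraints hold with probability at least
$$\exp\Big(-C\delta^{-1}\sum_k\vartheta^{k/50}\,b\Big)\ge e^{-Cn}.$$
The norm constraint fails with probability at most $e^{-cb}$. Hence
$$\operatorname{vol}\mathcal D\ge e^{-Cn}\delta^{-50n}b^{-n/2}.$$

**Step 3: hit the target.** Write $z=z_{K-1}$. We claim that on $B(z,C/\delta)$, the law of $z^+$ dominates $e^{-Cn}b^{n/2}$ times Lebesgue measure.

Let $(x,w)$ be an orthonormal basis of $H=\operatorname{span}(x,z)$ with $\langle w,z\rangle>0$, and put $Y_i=r_iP_Ha_i$. The residual is positive when $P_Ha_i$ points near $w$, and negative when it points near $w\pm x$. In these directions, $|r_i|\asymp\|P_Ha_i\|$. Polar coordinates show that $Y_i$ has density at least $ce^{-C\|y\|}$ on fixed cones around $w$, $x-w$ and $-x-w$.

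These three directions positively span $H$. So every $y\in H$ is a sum of three points of norm $O(1+\|y\|)$, each the center of a ball of radius 2 inside one of the cones. Integrating over these balls shows that $Y_1+Y_2+Y_3$ has density at least $e^{-Cn}$ for $\|y\|\le Cn$, using only rows with $r_i^2=O(n)$.

By (5.1) and (3.3), $\|\mathbb EY_i\|=O(1/\delta)$. So with probability at least $1/2$, the other rows satisfy $\|\sum_{i>3}Y_i\|=O(n)$ and $\sum_{i>3}r_i^2\asymp b$. Finally, given $AP_H$, the vector $P_{H^\perp}z^+$ is centered Gaussian with coordinate variance $\mu^2\|r\|^2/b^2\asymp1/b$. Its density within distance $C/\delta$ of the origin is at least $e^{-Cn}b^{(n-2)/2}$. This proves the claim.

Consequently, $\Delta=z_K-z_0$ lies in $\mathcal D$ with probability at least $\delta^{-51n}$. We may also require that the last block satisfies
$$\|A^\top A/b-I\|\le\tfrac1{100},\qquad\min_i|a_i^\top z_{K-1}|\ge\vartheta^{K/2}.$$
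These conditions fail with probability at most $e^{-cb}+Cb\vartheta^{K/2}=o(\delta^{-51n})$.

**Step 4: close the orbit.** Freeze all signs along $z_0,\dots,z_{K-1}$. One pass becomes the affine contraction $z\mapsto z_K+J_K(z-z_0)$, whose fixed point is
$$z^*=z_0+(I-J_K)^{-1}\Delta=z_0+\Delta+O(\vartheta^K).$$
Along the frozen orbit of $z^*$, each row $a$ of $A_k$ satisfies
$$a^\top(z_k^*-z_k)=a^\top J_k\Delta+O(\sqrt b\,\vartheta^K).$$
For $k\le K-2$, this is smaller than $|a^\top z_k|$ in absolute value, because $\Delta\in\mathcal D$ and (3.2) gives $|a^\top z_k|\ge(C_1b)^{-50}$. For $k=K-1$, it is $O(\sqrt b\,\vartheta^K)$, which is less than $\vartheta^{K/2}$.

So all the frozen signs are correct and nonzero along the orbit of $z^*$. It is a true periodic orbit, and near $z^*$ the true one-pass map equals the affine contraction. The orbit stays within $2/\delta$ of slow states, so it is a trap. The total probability is at least $\delta^{-Cn}$. ∎

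## References

[1] L. Li, H. Peng, Y. Xia, M. Huang. Convergence analysis of reshaped Wirtinger flow with random initialization for phase retrieval. arXiv:2507.15684.

[2] H. Zhang, Y. Liang. Reshaped Wirtinger flow for solving quadratic system of equations. NeurIPS, 2016.

[3] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program. 176, 2019.

[4] Y. S. Tan, R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. arXiv:1910.12837.

[5] K. A. Chandrasekher, A. Pananjady, C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization with random data. Ann. Statist. 51, 2023.

[6] Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.

[7] I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. arXiv:1609.03088.

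[8] J.-F. Cai, M. Huang, D. Li, Y. Wang. Solving phase retrieval with random initial guess is nearly as good as by spectral initialization. arXiv:2101.03540.

[9] P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[10] P. Hand, O. Leong, V. Voroninski. Optimal sample complexity of subgradient descent for amplitude flow via non-Lipschitz matrix concentration. arXiv:2011.00288.

[11] E. J. Candès, X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. Found. Comput. Math. 14, 2014.

[12] G. Pianigiani, J. A. Yorke. Expanding maps on sets which are almost invariant: decay and chaos. Trans. Amer. Math. Soc. 252, 1979.

[13] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS, 2002.

[14] A. Politi, A. Torcini. Stable chaos. In *Nonlinear Dynamics and Chaos: Advances and Perspectives*, Springer, 2010.

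[15] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 1967.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
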